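\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\Pr{\mathbb P}
\def\E{\mathbb E}
\def\vol{\operatorname{vol}}

\begin{document}
\begin{frontmatter}

\title{Perturbed Datasets Methods for Convex Costs: Connectedness and Optimal Size of the Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perturbed datasets method may score a model by the gradient of the cost, by its distance from the refitted model, or by the refitted cost. For least squares regression the three choices give the same exact and connected confidence set. We ask which of them keeps the set connected for other convex costs. Among smooth, even, strictly convex losses, the gradient and the distance guarantee connectedness only for the quadratic one. The refitted cost gives a set that is star convex around the estimate for every convex cost. Moreover, for every log-concave noise density the matching cost gives a set of optimal size. Under a leverage condition, this set lies with high probability in an explicit convex body whose volume radius no confidence set can improve by more than a constant factor, even one that is valid for that density alone. The factor does not depend on the density, the regressors, the sample count or the number of parameters. For uniform noise the set shrinks at rate $1/n$, while its level remains exact for all independent symmetric noises.
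\end{abstract}

\end{frontmatter}

\section{Introduction}

A parameter estimate is of limited use without the set of models that the data cannot rule out. The confidence level of this set should be right even if our idea of the noise distribution is wrong. The set should also be small, and it should be in one piece, so that it can be explored starting from the estimate.

For linear regression with symmetric noise, the method of sign-perturbed sums (SPS) gives sets of exact level that are star convex around the least squares estimate \cite{SPS}. Kolumb\'an, Vajk and Schoukens \cite{KVS} placed SPS in the family of perturbed datasets methods and added a version for exchangeable noise. They stressed that a membership test does not tell us whether the whole set has been found, and they exhibited an output error problem with a disconnected set. Later work treats boundedness \cite{Care}, asymptotic shape \cite{Weyer}, consistency of the permutation version \cite{RPS}, and finite sample diameter bounds of order $n^{-1/2}$ for subgaussian noise \cite{SC}. All these results concern estimating equations that are linear in the residuals.

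Least squares is not always the appropriate cost. It is sensitive to outliers, and for uniform noise its error is of order $n^{-1/2}$ when $n^{-1}$ is possible. In \cite{KVS} the good behaviour of the gradient in linear regression is attributed mainly to the convexity of the cost, and the distance from the refitted model is suggested as a measure for non-quadratic costs. The gradient has since been used with the absolute deviation cost \cite{LAD}. This raises the question studied here. \emph{Is convexity of the cost really what keeps the confidence set connected, and if so, for which performance measure?}

We give a positive and a negative answer. On the positive side, ranking the datasets by their minimal cost gives star convex sets for every convex cost (Theorem~\ref{thm:shape}). These sets have optimal size, up to a universal factor, for every log-concave noise density when the cost is matched to it (Theorem~\ref{thm:size}). No smoothness or finite Fisher information is needed, and no logarithmic factor is lost. On the negative side, both measures of \cite{KVS} produce disconnected sets for \emph{every} smooth, even, strictly convex loss that is not quadratic, already with two parameters and six samples (Theorem~\ref{thm:neg}).

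Using the minimal cost as a test statistic is not new. It appears in permutation tests for least absolute deviations \cite{Cade}, in the robust tests of \cite{Hilbert}, and in the Global-Fit-Gap method for separable nonlinear least squares \cite{GFG}, where exact coverage is proved and the shape of the sets is examined numerically. Our contribution concerns their structure and size. That the Hellinger distance governs non-regular estimation rates is classical \cite{IH}. For point estimation in regression, \cite{CS} attains such rates up to logarithmic factors without knowing the symmetric log-concave density. We use the shape of the density to choose the cost, but the confidence level does not rely on it.

Section~\ref{sec:frame} sets up the methods and describes the structure of the sets. Their size is analysed in Section~\ref{sec:size}. Section~\ref{sec:neg} contains the negative result, and Section~\ref{sec:conc} concludes.

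\section{Perturbed Datasets with a Convex Cost}
\label{sec:frame}

Consider the linear regression problem
\[
Y=X^T\theta^*+N ,
\]
where $X\in\R^{d\times n}$ is deterministic, has rank $d$ and has columns $x_1,\dots,x_n$. We write $R=XX^T$, $V=X^T\R^d$ and $\|a\|_S^2=a^TSa$. Let $G$ be either the group of diagonal sign matrices or the group of permutation matrices.

\begin{assum}[Invariance]
For all $P\in G$, the vector $PN$ has the same distribution as $N$. The cost $L:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, has bounded sublevel sets, and satisfies $L(Py)=L(y)$ for all $P\in G$.
\end{assum}

This is assumed throughout. It covers independent symmetric noise and exchangeable noise. Admissible costs include all $\ell_p$ norms with $1\le p\le\infty$, the Huber cost and, for permutations, the quantile regression cost.

\subsection{Building blocks}

We list the four blocks of \cite{KVS} for the level $1-\alpha$, where $\alpha=q/m$ with integers $0<q<m$.

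\textit{i. The perturbed datasets.} Let $P_1=I$, and draw $P_2,\dots,P_m$ uniformly from $G$, independently of each other and of $N$. For a tested model $\theta$, put $Y^{(i)}=X^T\theta+P_i(Y-X^T\theta)$. The cost of a model $\theta'$ on this dataset is
\begin{equation}\label{eq:J}
J^{(i)}_\theta(\theta')=L\bigl(P_i(Y-X^T\theta)+X^T(\theta-\theta')\bigr).
\end{equation}
Let $\theta^{(i)}$ be a minimizer of \eqref{eq:J} and $F_i(\theta)$ the minimum. For $i=1$ we get the original cost $J(\theta')=L(Y-X^T\theta')$. Its minimum $F_1$ does not depend on $\theta$, and we denote a minimizer by $\hat\theta$.

\textit{ii. The performance measure.} We compare three choices, whenever they are defined:
\begin{align}
Z_i&=\|\nabla J^{(i)}_\theta(\theta)\|^2_{R^{-1}} &&\text{(gradient)},\label{eq:grad}\\
Z_i&=\|\theta^{(i)}-\theta\|_R^2 &&\text{(distance)},\label{eq:dist}\\
Z_i&=-F_i(\theta) &&\text{(refitted cost)}.\label{eq:fit}
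\end{align}
They correspond to the score, Wald and likelihood ratio statistics. For $L=\|\cdot\|_2^2$ they give the same ordering: \eqref{eq:grad} is four times \eqref{eq:dist}, and \eqref{eq:fit} is \eqref{eq:dist} minus $\|Y-X^T\theta\|_2^2$.

\textit{iii. The ordering.} Ties between the $Z_i$ are resolved by an independent uniform permutation of $1,\dots,m$, the same for all $\theta$.

\textit{iv. The accepted orderings.} For $i\ge2$, let $C_i$ be the set of models for which $Z_1$ is ranked below $Z_i$. The confidence set $C$ consists of the models that belong to at least $q$ of $C_2,\dots,C_m$.

\subsection{Structure of the confidence sets}

Following \cite{KVS}, the input is called sufficiently exciting with respect to $P_i$ if
\[
Q_i=R-XP_i^TX^TR^{-1}XP_iX^T>0 .
\]
We also put $E_i=\{\theta:F_i(\theta)\le F_1\}$.

\begin{thm}\label{thm:shape}
For the measure \eqref{eq:fit}, $\Pr(\theta^*\in C)=1-\alpha$. Whenever $F_1<\infty$, the following hold for every minimizer $\hat\theta$.
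\begin{enumerate}
\item[a)] Each $C_i$ is convex, and $C\cup\{\hat\theta\}$ is star convex with centre $\hat\theta$.
\item[b)] If $L$ is finite and differentiable, then $C$ is empty or contains $\hat\theta$.
\item[c)] The set $E_i\supset C_i$ is bounded if and only if $Q_i>0$. In particular, $C$ is bounded if $Q_i>0$ for all $i\ge2$.
\end{enumerate}
\end{thm}

\begin{pf*}{Proof.}
The level is obtained as in \cite{SPS,KVS}. Replacing $N$ by $P_0N$, with $P_0$ independent and uniform on $G$, shows that $P_1N,\dots,P_mN$ are exchangeable. At $\theta^*$, each $Z_i$ is the same function of $P_iN$, so the rank of $Z_1$ is uniform.

a) The function \eqref{eq:J} is jointly convex in $(\theta,\theta')$, so its partial minimum $F_i$ is convex. Depending on the tie order, $C_i$ is $\{F_i\le F_1\}$ or $\{F_i<F_1\}$. Both are convex because $F_1$ is constant. The invariance of $L$ gives $J^{(i)}_\theta(\theta)=J(\theta)$, and hence
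\[
F_i(\hat\theta)\le J(\hat\theta)=F_1 .
\]
Thus $\theta\in C_i$ implies that the half-open segment $(\hat\theta,\theta]$ lies in $C_i$. This property passes to unions and intersections, and so to $C$.

b) If $\hat\theta\notin C_i$, then $C_i=\{F_i<F_1\}$ and $F_i(\hat\theta)=F_1$. At $(\hat\theta,\hat\theta)$, the function \eqref{eq:J} is then minimal both in $\theta'$ and along the diagonal $\theta=\theta'$. Its gradient vanishes there, so $F_i\ge F_1$ everywhere and $C_i$ is empty. Every non-empty $C_i$ therefore contains $\hat\theta$.

c) The number $\delta^TQ_i\delta$ is the squared distance of $P_iX^T\delta$ from $V$. If $Q_i>0$, the argument of $L$ in \eqref{eq:J} is an injective affine function of $(\theta,\theta')$, so $E_i$ is bounded. If $P_iX^T\delta\in V$ for some $\delta\ne0$, then $F_i$ is constant in the direction $\delta$, and $E_i$ contains a line through $\hat\theta$. \qed
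\end{pf*}

The identity $J^{(i)}_\theta(\theta)=J(\theta)$ is presented in \cite{KVS} as an obstacle to using the cost as a performance measure. After refitting, it is exactly what makes $\hat\theta$ a common centre.

The theorem also provides a box that is certain to contain all of $C$. Maximizing $c^T\theta$ subject to $J^{(i)}_\theta(\theta')\le F_1$ is a convex program in $(\theta,\theta')$, and a linear program for the $\ell_1$ and $\ell_\infty$ costs. The $q$-th largest of these $m-1$ values bounds $c^T\theta$ on $C$.

\section{Size under Log-Concave Noise}
\label{sec:size}

Theorem~\ref{thm:shape} holds whatever cost is selected. We now show what is gained by selecting it well.

\subsection{The benchmark}

\begin{assum}[Matched cost]\label{as:match}
The noise samples are i.i.d.\ with a log-concave density $p$. Their joint density $f$ satisfies $f(y)\ge f(y')$ whenever $L(y)\le L(y')$. If permutations are used, then $\sum_tx_t=0$.
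\end{assum}

The cost $L=-\ln f$, with $p$ taken upper semicontinuous, is always matched. The $\ell_2$, $\ell_1$ and $\ell_\infty$ norms are matched to centred Gaussian, Laplace and uniform noise of any scale. With permutations, $p$ need not be symmetric.

Size is measured by the Bhattacharyya distance
\begin{equation}\label{eq:H}
H(v)=-\ln\int_{\R^n}\sqrt{f(y)f(y-v)}\,dy=\sum_{t=1}^nh(v_t),
\end{equation}
where $h$ is the same expression for $p$. The functions $H$ and $h$ are even, non-negative and zero at the origin. They are convex, because marginals of log-concave functions are log-concave \cite{Prekopa}. As the autocorrelation of a square integrable function, $e^{-H}$ is continuous and vanishes at infinity. Hence, for $D>0$,
\[
K(D)=\{\delta\in\R^d:H(X^T\delta)\le D\}
\]
is a symmetric convex body. Let $\ell=\max_tx_t^TR^{-1}x_t$ be the largest leverage.

\subsection{Matching upper and lower bounds}

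\begin{thm}\label{thm:size}
Let Assumption~\ref{as:match} hold.
\begin{enumerate}
\item[a)] Let $\lambda\ge0$ and $D=14d+4\lambda$, and suppose that $\ell D\le1/100$. The set given by \eqref{eq:fit} satisfies
\[
\Pr\bigl(C\cup\{\hat\theta\}\subset\theta^*+8K(D)\bigr)\ge1-2e^{-\lambda}/\alpha .
\]
\item[b)] Let $C'$ be any jointly measurable, possibly randomized confidence set with $\Pr_\theta(\theta\in C')\ge1-\alpha$ for all $\theta$, for this one noise density. Then, for every $\varepsilon>0$,
\[
\sup_\theta\Pr_\theta\bigl(\vol C'>\vol(\varepsilon K(d))\bigr)\ge1-\alpha-(4e\varepsilon)^d .
\]
\end{enumerate}
\end{thm}

By convexity, $K(D)\subset(14+4\lambda/d)K(d)$. The two bounds therefore involve dilates of the same body, with factors that depend only on the prescribed probabilities. The condition on $\ell$ is of the same type as the coherence condition of \cite{SC}.

The proof rests on two lemmas. The first shows that, in any subspace, the shifts that increase the likelihood are small. Its part (i) is in the spirit of the Rogers--Shephard inequality for sections and projections \cite{RS}. We use the Pr\'ekopa--Leindler inequality \cite{Prekopa}: if non-negative measurable functions satisfy $g(\frac{z+z'}2)^2\ge g_0(z)g_1(z')$ for all $z,z'$, then $(\int g)^2\ge\int g_0\int g_1$.

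\begin{lem}\label{lem:lc}
Let $N$ have any log-concave density $f$ on $\R^n$, and define $H$ by the integral in \eqref{eq:H}. Let $U$ be a subspace of dimension $k$, and put $M(z)=\sup_{z+U}f$ for $z\in U^\perp$.
\begin{enumerate}
\item[(i)] $\int_{U^\perp}M\cdot\int_Ue^{-H}\le4^k$.
\item[(ii)] With probability at least $1-e^{-\lambda}$, every $u\in U$ with $f(N+u)\ge f(N)$ satisfies $H(u/2)\le7k+4\lambda$.
\end{enumerate}
\end{lem}

\begin{pf*}{Proof.}
(i) Put $\mu(z)=\int_{z+U}f$ and $S(z)=(\int_{z+U}\sqrt f)^2$. Then $\int\mu=1$ and, by Tonelli's theorem, $\int S=\int_Ue^{-H}$. Fix $y\in z+U$ and integrate the inequality $f(\frac{y+y'}2)\ge\sqrt{f(y)f(y')}$ over $y'\in z'+U$. Taking the supremum over $y$ gives
\[
2^k\mu\Bigl(\frac{z+z'}2\Bigr)\ge\sqrt{M(z)S(z')} ,
\]
and the Pr\'ekopa--Leindler inequality gives (i).

(ii) The function $w=e^{H/2}$ is convex. With the convention $0\cdot\infty=0$, define
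\[
I(z)=\iint_{(z+U)^2}\sqrt{f(x)f(x')}\,w(x'-x)\,dx\,dx' .
\]
Since $H(u/2)\le H(u)/2$, we have
\[
\int_{U^\perp}I=\int_Ue^{-H/2}\le2^k\int_Ue^{-H},
\]
so $\int I\cdot\int M\le8^k$ by (i).

Let $y\in z+U$ and $u\in U$ satisfy $f(y+u)\ge f(y)>0$. In $I(z)$, substitute $x=(y+\xi)/2$ and $x'=(y+u+\xi')/2$, with $\xi,\xi'\in z+U$. Log-concavity gives
\begin{multline*}
I(z)\ge4^{-k}f(y)^{1/2}\iint f(\xi)^{1/4}f(\xi')^{1/4}\\
\times w\Bigl(\frac u2+\frac{\xi'-\xi}2\Bigr)d\xi\,d\xi' .
\end{multline*}
Average this with the same integral in which $\xi$ and $\xi'$ are interchanged. By the convexity of $w$,
\[
I(z)\ge4^{-k}f(y)^{1/2}A(z)^2\,w(u/2),
\]
where $A(z)=\int_{z+U}f^{1/4}$. This number is finite, since log-concave densities have exponential tails, and it is almost surely positive at $y=N$. Thus, simultaneously for all such $u$,
\[
e^{H(u/2)/4}\le T(y):=\frac{2^k\sqrt{I(z)}}{f(y)^{1/4}A(z)} .
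\]
Using $\int_{z+U}f^{3/4}\le\sqrt{M(z)}\,A(z)$ and the Cauchy--Schwarz inequality,
\[
\E\,T(N)\le2^k\int_{U^\perp}\sqrt{IM}\le2^{5k/2}.
\]
Markov's inequality and $10\ln2<7$ complete the proof. \qed
\end{pf*}

The second lemma is a quantitative form of sufficient excitation, in the geometry set by the noise. Let $\|\cdot\|_H$ be the norm on $\R^n$ with unit ball $\{H\le D\}$. It is invariant under $G$, and $H=D$ on its unit sphere because $e^{-H}$ is continuous.

\begin{lem}\label{lem:mix}
Let Assumption~\ref{as:match} hold, let $\ell D\le1/100$, and let $P$ be uniform on $G$. With probability at least $1-2\cdot17^{2d}e^{-1/(200\ell)}$,
\[
\|v\|_H\le4\|v+Pv'\|_H\quad\text{for all }v,v'\in V .
\]
\end{lem}

\begin{pf*}{Proof.}
The function
\[
\chi(s)=1-e^{-h(s)}=\tfrac12\bigl\|\sqrt p-\sqrt{p(\cdot-s)}\bigr\|_{L^2}^2
\]
is non-decreasing in $|s|$. By the triangle inequality, $\chi(js)\le j^2\chi(s)$ for positive integers $j$.

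Let $v\in V\setminus\{0\}$ have $H(v)\le D$, and put $s=\|v\|_\infty$. For $v_t\neq0$, the choice $j=\lceil2s/|v_t|\rceil\le3s/|v_t|$ gives
\[
v_t^2\chi(2s)\le9s^2\chi(v_t)\le9s^2h(v_t).
\]
Summing over $t$ and using $s^2\le\ell\|v\|_2^2$, we get $\chi(2s)\le9\ell D\le0.09$. Since $h\le\chi/(1-\chi)$,
\begin{equation}\label{eq:small}
h(2\|v\|_\infty)\le10\ell D .
\end{equation}

Now fix $v,v'\in V$ with $\max(\|v\|_H,\|v'\|_H)=1$, and let
\[
W=H(v+Pv')/(10\ell D).
\]
By \eqref{eq:small}, all the numbers $h(v_t\pm v'_j)/(10\ell D)$ lie in $[0,1]$. For both groups, $\E Pv'=\E P^Tv=0$ and $H(v+Pv')=H(P^Tv+v')$. Jensen's inequality therefore gives
\[
\E W\ge\frac{\max(H(v),H(v'))}{10\ell D}=\frac1{10\ell}.
\]
For signs, $W$ is a sum of independent terms, and Chernoff's bound gives $\Pr(W\le\E W/2)\le e^{-\E W/8}$. For permutations we use \cite[Proposition~1.1]{Chatterjee}: if $W=\sum_ta_{t\pi(t)}$ with $a_{tj}\in[0,1]$ and $\pi$ uniform, then
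\[
\Pr(|W-\E W|\ge r)\le2\exp\bigl(-r^2/(4\E W+2r)\bigr).
\]
In both cases $\Pr(W\le\E W/2)\le2e^{-1/(200\ell)}$. Outside this event $H(v+Pv')>D/2$, which implies $\|v+Pv'\|_H>1/2$ by convexity.

Give $V\times V$ the norm $\max(\|v\|_H,\|v'\|_H)$. Its unit sphere has a $1/8$-net of at most $17^{2d}$ points, and $(v,v')\mapsto\|v+Pv'\|_H$ is $2$-Lipschitz. If this function exceeds $1/2$ on the net, it is at least $1/4$ on the sphere. A union bound and homogeneity finish the proof. \qed
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:size}.}
a) Fix $i\ge2$ and $\theta\in E_i$. Put
\[
v=X^T(\theta^*-\theta),\quad v'=X^T(\theta-\theta^{(i)}),\quad u=v+P_i^Tv' .
\]
By \eqref{eq:J} and invariance,
\[
L(N+u)=F_i(\theta)\le F_1\le L(N),
\]
so $f(N+u)\ge f(N)$. The vector $u$ belongs to $U=V+P_i^TV$, an augmented regression space of the kind used in \cite{Guan}. This space has dimension at most $2d$ and is independent of $N$.

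Apply Lemma~\ref{lem:lc}(ii) conditionally on $P_i$. Outside an event of probability $e^{-\lambda}$, we get $\|u\|_H\le2$ for all $\theta\in E_i$. Next apply Lemma~\ref{lem:mix} to $P_i^T$. Since $1/(200\ell)\ge7d+2\lambda$ and $2\cdot17^{2d}\le e^{7d}$, it also fails with probability at most $e^{-\lambda}$. When neither lemma fails, $\|v\|_H\le8$, that is, $E_i\subset\theta^*+8K(D)$.

The expected number of indices for which this inclusion fails is at most $2me^{-\lambda}$. By Markov's inequality, there are fewer than $q$ of them with probability at least $1-2e^{-\lambda}/\alpha$. Every point of $C\cup\{\hat\theta\}$ lies in at least $q$ of the $E_i$, which proves a).

b) A linear change of parameters preserves ratios of volumes, so let $R=I$. Put $\nu=\vol(\varepsilon K(d))$ and $\kappa=\inf_\theta\Pr_\theta(\vol C'\le\nu)$. For every $\theta$ and $r_0>0$,
\begin{multline*}
\kappa-\alpha-\Pr(\|N\|_2>r_0)\\
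\le\Pr_\theta(\theta\in C',\ \vol C'\le\nu,\ \|N\|_2\le r_0).
\end{multline*}
Integrate over $\theta$ in the centred ball $B_r$ of radius $r$. On the event on the right, the projection of $Y$ onto $V$ has length at most $r+r_0$. The density $f(y-X^T\theta)$ is at most $M(z)$, where $z$ is the projection of $y$ onto $V^\perp$ and $M$ is defined with $U=V$. Integrating first over $\theta$, for fixed data and randomization, bounds the integral of the right side by $\nu\vol(B_{r+r_0})\int M$.

Divide by $\vol(B_r)$, let $r\to\infty$, and then let $r_0\to\infty$. This gives $\kappa\le\alpha+\nu\int M$. Finally, $\int_Ve^{-H}\ge e^{-d}\vol K(d)$, so Lemma~\ref{lem:lc}(i) yields $\nu\int M\le(4e\varepsilon)^d$. \qed
\end{pf*}

For Gaussian noise of variance $\sigma^2$, the body $K(D)$ is the usual ellipsoid $\|\delta\|_R^2\le8\sigma^2D$. For noise uniform on $[-c,c]$, we have $e^{-h(s)}=(1-|s|/2c)_+$, so $h(s)\ge|s|/2c$. The $\ell_\infty$ cost, which does not involve $c$, then gives
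\[
\sum_{t=1}^n|x_t^T(\theta-\theta^*)|\le16cD\quad\text{for all }\theta\in C ,
\]
with the probability stated in a). For fixed $d$, bounded regressors and $R/n$ bounded away from zero, the diameter is $O(1/n)$. The least squares sets cannot shrink faster than $n^{-1/2}$ here, since with probability $1-\alpha$ they contain both $\theta^*$ and the least squares estimate.

\section{The Gradient and the Distance Measures}
\label{sec:neg}

We now show that Theorem~\ref{thm:shape} has no analogue for \eqref{eq:grad} or \eqref{eq:dist}. We use sign perturbations and the cost $L(y)=\sum_t\rho(y_t)$. The loss $\rho$ is even, convex and differentiable, and $\psi=\rho'$ is positive on $(0,\infty)$. If $\rho$ is quadratic, the three measures agree and all the sets are connected. This is the only such case.

\begin{thm}\label{thm:neg}
Suppose that $\rho$ is not quadratic, and let $d=2$, $n=6$, $m=2$ and $q=1$.
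\begin{enumerate}
\item[a)] There are data and a sign sequence, with $Q_2>0$, for which the gradient measure \eqref{eq:grad} gives a disconnected confidence set.
\item[b)] If $\rho$ is strictly convex, the same is true of the distance measure \eqref{eq:dist}.
\end{enumerate}
Both statements hold for either tie order.
\end{thm}

\begin{pf*}{Proof.}
The function $\psi$ is continuous, odd and not affine. Hence there are $s,\tau_0>0$ with
\begin{equation}\label{eq:nonlin}
\psi(\tau_0-s)+\psi(\tau_0+s)\ne2\psi(\tau_0).
\end{equation}
We flip the last two signs, and take
\[
X=\begin{bmatrix}1&1&-2&0&\beta_1&0\\1&1&1&1&0&\beta_2\end{bmatrix}
\]
and $Y=[s,\,-s,\,0,\,1,\,y_5,\,y_6]^T$, with $\beta_1,\beta_2>0$. Then $R=\operatorname{diag}(6+\beta_1^2,4+\beta_2^2)$. The flipped and the unflipped regressors both span $\R^2$, so $Q_2>0$.

Let $J_+$ be the cost of the first four samples and $J_-$ that of the last two. Then
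\begin{equation}\label{eq:split}
J^{(2)}_\theta(\theta')=J_+(\theta')+J_-(2\theta-\theta').
\end{equation}
At a point $(\sigma,\tau)$, the gradient of $J_+$ has the components
\[
\gamma_1=u+2w,\qquad\gamma_2=u-w+\psi(\tau-1),
\]
where $u=\psi(\sigma+\tau-s)+\psi(\sigma+\tau+s)$ and $w=\psi(2\sigma-\tau)$. The function $\gamma_1$ is odd, and $\gamma_1(0,\tau_0)\ne0$ by \eqref{eq:nonlin}. If $|\tau|\le|\sigma|$, then $\sigma u\ge0$ and $\sigma w\ge0$, which gives
\begin{equation}\label{eq:cone}
\begin{gathered}
\sigma\gamma_1\ge0,\qquad|\gamma_1|\ge2\psi(|\sigma|),\\
\gamma_2\le|\gamma_1|+\psi(\tau-1).
\end{gathered}
\end{equation}
Since $\gamma_2(0,0)=-\psi(1)$, we can fix $\sigma_0\in(0,1)$ such that $\gamma_2<0$ on $[-\sigma_0,\sigma_0]^2$.

a) Let $\beta_1=1$, $\beta_2=\eta$, $y_5=0$ and $y_6=1$. By \eqref{eq:split}, $Z_1-Z_2=4\nabla J_+^TR^{-1}\nabla J_-$. At $\theta=(\sigma,\tau)$ this reads
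\begin{equation}\label{eq:diff}
\frac{Z_1-Z_2}4=\frac{\gamma_1\psi(\sigma)}7+\frac{\eta\,\gamma_2\,\psi(\eta\tau-1)}{4+\eta^2}.
\end{equation}
On the line $\tau=0$, the right side is $|\gamma_1|\psi(|\sigma|)/7-c\gamma_2$, with $c=\eta\psi(1)/(4+\eta^2)$. It is positive for $|\sigma|\le\sigma_0$. By \eqref{eq:cone}, it is also positive for $|\sigma|>\sigma_0$ once $c\le\psi(\sigma_0)/7$. So for small $\eta$ the whole line is rejected.

Since $\gamma_1(0,\tau_0)\ne0$, there is a $\sigma_1$ with $\gamma_1(\sigma_1,\tau_0)\psi(\sigma_1)<0$. By oddness, the first term of \eqref{eq:diff} is negative at both points $\pm(\sigma_1,\tau_0)$. For small $\eta$ both are accepted, and the rejected line separates them.

b) Let $\beta_1=\eta\in(0,1)$ and $\beta_2=4$. Put $a=\theta^{(2)}$ and $b=2\theta-a$. By strict convexity and coercivity, $a$ and $b$ are continuous functions of $(\theta,Y)$. By \eqref{eq:split}, a pair $(a,b)$ arises in this way, from $\theta=(a+b)/2$, if and only if
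\begin{equation}\label{eq:foc}
\gamma_1(a)=\eta\psi(\eta b_1-y_5),\quad\gamma_2(a)=4\psi(4b_2-y_6).
\end{equation}
Moreover,
\[
Z_1-Z_2=(a-\hat\theta)^TR\,(b-\hat\theta).
\]
For small $\varepsilon\ge0$, define $y_5$ and $y_6$ by
\begin{equation}\label{eq:y}
\gamma_1(0,\varepsilon)=\eta\psi(y_5),\quad\gamma_2(0,\varepsilon)=-4\psi(4\varepsilon-y_6).
\end{equation}
Then $\hat\theta=(0,\varepsilon)$, and $y_5,y_6$ are continuous in $\varepsilon$. At $\varepsilon=0$, we have $y_5=0$, and $y_6$ does not depend on $\eta$.

\emph{Two accepted models.} Let $\varepsilon=0$. The function $\gamma_1(\cdot,\tau_0)$ is strictly increasing. By \eqref{eq:cone} it has a zero $\sigma_2$, and $\sigma_2\ne0$ by \eqref{eq:nonlin}. Since $\gamma_2/4$ is an average of four values of $\psi$, the second equation of \eqref{eq:foc} defines $b_2$ as a continuous function of $a$.

Take $a^\pm=\pm(\sigma_2,\tau_0)$ and $b_1^\pm=\mp T\sigma_2$, with $T$ so large that $6a_1^\pm b_1^\pm+20a_2^\pm b_2^\pm<0$. For small $\eta$, the first equation of \eqref{eq:foc} can be satisfied by changing $a_1^\pm$ by an amount that tends to zero with $\eta$. We thus obtain models $\theta^\pm$ with $Z_1<Z_2$ and $a_2(\theta^\pm)=\pm\tau_0$. Fix such an $\eta$. By continuity, for small $\varepsilon>0$ both models are still accepted and
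\[
a_2(\theta^-)<-\varepsilon<a_2(\theta^+).
\]

\emph{A rejected barrier.} Let $0<\varepsilon<\sigma_0$, and consider any model with $a=(\sigma,-\varepsilon)$. For this model,
\[
Z_1-Z_2=(6+\eta^2)\sigma b_1+40\varepsilon(\varepsilon-b_2).
\]
By oddness and \eqref{eq:y}, $\gamma_1(0,-\varepsilon)=\eta\psi(-y_5)$. Comparing this with \eqref{eq:foc} shows that $b_1$ has the sign of $\sigma$.

If $|\sigma|\le\sigma_0$, then $\gamma_2(a)<0<-\gamma_2(0,\varepsilon)$. Hence $b_2<\varepsilon$ by \eqref{eq:foc} and \eqref{eq:y}, and $Z_1>Z_2$.

If $|\sigma|>\sigma_0$, put $r=|\eta b_1-y_5|$. Then $\psi(r)\ge|\gamma_1(a)|$, so \eqref{eq:cone} and \eqref{eq:foc} give $r\ge\sigma_0$ and $4b_2-y_6\le r$. Therefore
\[
Z_1-Z_2\ge6\sigma_0(r-|y_5|)-10\varepsilon(r+|y_6|).
\]
For small $\varepsilon$ this is positive for all $r\ge\sigma_0$.

On the confidence set, the continuous function $a_2$ thus takes values on both sides of $-\varepsilon$ but never equals $-\varepsilon$. The set is disconnected. \qed
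\end{pf*}

Part a) includes the Huber loss. Both parts include $|y|^p$ for $1<p<\infty$, $p\ne2$, and losses whose curvature is arbitrarily close to a constant. Replacing $X$ by $R^{-1/2}X$ maps the sets linearly and turns the weighting matrix into the identity, so the unweighted measures fail too. The same sets occur at every level $1-q/m$ when all $m-1$ sign sequences equal the one used above.

\section{Concluding Remarks}
\label{sec:conc}

Convexity of the cost does keep perturbed datasets confidence sets connected, but it does so through the refitted cost. For least squares this is hidden, because the gradient and the distance happen to give the same ordering. For the other losses considered here, neither of them can be relied on.

With the refitted cost, a belief about the noise can be used without putting the confidence level at risk. A wrong belief affects neither the exact level nor, for a finite cost, the star convexity. A correct log-concave belief gives a set that is within a universal factor of the best one available to a user who knows the density.

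The constants of Theorem~\ref{thm:size} have not been optimized, and its lower bound concerns volume rather than the width in each direction. We do not know whether a single star convex method can attain this size for all log-concave densities at once. Models whose output is not linear in the parameters, such as the output error example of \cite{KVS}, are not covered, since \eqref{eq:J} need not be jointly convex for them.

\end{document}
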